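\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Wbar}{\overline{\Wcal}}
\newcommand{\pn}[1]{\|#1\|_{+}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\bfseries About the depth of spectrally normalized discriminators for conditional Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}
\begin{abstract}
The loss of a conditional Wasserstein GAN is an averaged Wasserstein distance if the discriminator ranges over all partially Lipschitz-1 functions. In practice it often ranges over networks whose weight matrices have spectral norm at most one. We characterize what such networks can do at a given depth and arbitrary width: the depth needed to approximate a map $f$ is polynomially equivalent to a nonnegative factorization norm of the kernel $|x-x'|^2-|f(x)-f(x')|^2$. We deduce that in dimension $d$, at every depth $L$ beyond a fixed power of $d$, the loss retains a fraction of order $\min\{1,\sqrt{\log L/d}\}$ of the averaged Wasserstein distance, up to a small additive error. This holds for all bounded data and generators, and the order is optimal. We also deduce that polynomial depth suffices to memorize $2^{\sqrt d}$ suitable points with a constant margin.
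\end{abstract}

Let $\pi(x,y)$ be a distribution on $X\times Y$, with $X=\RR^d$ and $Y=\RR^{n_Y}$, and let $\Gcal(y)$ be the law of a measurable generator $G(z,y)$, $z\sim\eta$. A conditional Wasserstein GAN \cite{mirza,arjovsky,adler} fits $\Gcal(y)$ to $\pi(x|y)$ by minimizing the supremum of
\begin{align*}
\ell(D)=\EE_{(x,y)\sim\pi(x,y)}\left[D(x,y)-\EE_{z\sim\eta}\left[D(G(z,y),y)\right]\right]
\end{align*}
over a class of discriminators $D$. If $\Dcal$ is the class of all measurable $D$ that are Lipschitz-1 in $x$, and $\Wcal$ is the Wasserstein-1 distance, then
\begin{align}
\label{eq:ideal}
\sup_{D\in\Dcal}\ell(D)=\Wbar:=\EE_{y\sim\pi(y)}\left[\Wcal(\Gcal(y),\pi(x|y))\right]\,.
\end{align}
This identity was proposed in \cite{adler}. The exchange of expectation and supremum behind it was justified by Martin \cite{martin} under continuity assumptions, and later in \cite{chemseddine} for compactly supported distributions.

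No implementation searches all of $\Dcal$. A standard way to enforce the constraint is spectral normalization \cite{miyato}. We call
\begin{align*}
\Phi=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0
\end{align*}
a \emph{normalized network of depth $L$} if the linear parts of the affine maps $A_l$ have spectral norm at most 1. Unless stated otherwise, $\sigma$ is the ReLU, applied to each coordinate. Let $\Dcal_L\subseteq\Dcal$ consist of the discriminators of this form with depth at most $L$ (see Assumption \ref{ass:network}). To interpret the loss that is actually used, one has to know how much of \eqref{eq:ideal} survives for $\Dcal_L$.

Normalized ReLU networks cannot represent the absolute value exactly \cite{anil,neumayer}, and it was asked in \cite{anil} whether they become dense in the Lipschitz-1 functions when a sorting activation such as MaxMin is used. Density was recently proved in \cite{goujon,murari}, in \cite{goujon} even for the ReLU. It concerns the limit $L\to\infty$. At a fixed depth, the experiments in \cite{anil} show Wasserstein estimates that deteriorate as the dimension grows. Counting arguments show that discriminators with few parameters are weak \cite{arora}, but they do not apply to wide networks. We are not aware of matching upper and lower bounds in terms of the depth.

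This note gives such bounds, for each individual function. A map $f$ is Lipschitz-1 if and only if the kernel $|x-x'|^2-|f(x)-f(x')|^2$ is nonnegative. Theorem \ref{thm:depth} shows that $f$ is within reach of a small depth if and only if this kernel is an inner product $\langle a(x),b(x')\rangle$ of \emph{short vectors with nonnegative entries}. From this we obtain in Theorem \ref{thm:law} that, for distributions on the unit ball and all $L\geq d^C$,
\begin{align}
\label{eq:law}
\inf_{\pi,G:\ \Wbar\geq 1/2}\ \sup_{D\in\Dcal_L}\ell(D)\ \asymp\ \varrho(L,d):=\min\Big\{1,\sqrt{\frac{\log L}{d}}\Big\}\,.
\end{align}
Here $\asymp$ means equality up to absolute factors. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A second consequence, Theorem \ref{thm:memory}, is that the loss of polynomial depth can require $2^{\sqrt d}$ samples, although it is so much weaker than $\Wcal$ in the worst case.

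The model for Theorem \ref{thm:depth} is the theorem of Yannakakis \cite{yannakakis}, which expresses the size of linear programs through nonnegative factorizations of a slack matrix; compare \cite{hertrich} for an application to the size of neural networks. For us the length of the factors takes the place of their dimension, as it does for the $\gamma_2$ norm in communication complexity \cite{linial}.

\begin{assumption}
\label{ass:support}
We have $d\geq2$, and $\pi(x|y)$ and $\Gcal(y)$ are supported in the Euclidean unit ball $B\subseteq X$ for all $y$.
\end{assumption}
\begin{assumption}
\label{ass:network}
The class $\Dcal_L$ consists of the normalized networks in $x$ of depth at most $L$ whose weight matrices do not depend on $y$ and whose biases are measurable functions of $y$. The widths are finite but arbitrary.
\end{assumption}

No regularity in $y$ is required. Assumption \ref{ass:network} describes a discriminator that may feed unconstrained features of $y$ into each layer. The choice of the ReLU matters little. Our constructions carry over to MaxMin, since sorting the pair $(s,0)$ produces $s_+$. Our impossibility results allow a different Lipschitz-1 activation in each neuron. They therefore cover MaxMin as well, which acts as $(s,t)\mapsto(s,|t|)$ after orthogonal changes of coordinates.

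For distributions $\mu,\nu$ on $B$ let $\Wcal_L(\mu,\nu)$ be the supremum of $\int\Phi\dd(\mu-\nu)$ over all real-valued normalized networks of depth at most $L$. We begin by exchanging expectation and supremum. In \cite{martin} this is done by gluing finitely many discriminators along a partition of $Y$. We do the same, but the pieces now have to share their weights. For this we borrow two devices from quantum computing, interaction-free measurement \cite{kwiat} and the algorithm of Bernstein and Vazirani \cite{bernstein}.

\begin{lemma}
\label{lem:exchange}
Under Assumptions \ref{ass:support} and \ref{ass:network} the function $F_L(y)=\Wcal_L(\pi(x|y),\Gcal(y))$ is measurable for every $L\geq1$, and
\begin{align*}
\EE_{y\sim\pi(y)}[F_L(y)]-\frac{21}{L}\leq\sup_{D\in\Dcal_{3L}}\ell(D)\,,\qquad \sup_{D\in\Dcal_{L}}\ell(D)\leq\EE_{y\sim\pi(y)}[F_{L}(y)]\,.
\end{align*}
\end{lemma}
\begin{proof}
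A coordinate in $[-1,1]$ passes a ReLU unchanged if we add the bias $1$ and subtract it afterwards. It is deleted if we add the bias $-1$. In particular, networks on $B$ can be padded to any larger depth. Choose a sequence $f_k$ that is dense, uniformly on $B$, among the real-valued normalized networks of depth $L$ that vanish at $0$. Then $F_L=\sup_kh_k$ with $h_k(y)=\int f_k\dd(\pi(\cdot|y)-\Gcal(y))$, so $F_L$ is measurable. The second inequality follows by conditioning on $y$.

For the first one, take a power of two $M$ with $\EE[\max_{k\leq M}h_k]\geq\EE[F_L]-1/L$, and let $k(y)\leq M$ be the first maximizing index. It suffices to find $D\in\Dcal_{3L}$ with $|D(x,y)-f_{k(y)}(x)|\leq10/L$ for $x\in B$.

Embed $s\in[-1,1]$ as $(s,0)$ and rotate it $L$ times by the angle $\vartheta=180^\circ/L$, with a ReLU layer after each rotation. If both coordinates always pass, the first one ends up as $-s$. If the second one is always deleted, the first one ends up as $s\cos^L\vartheta$, and $1-\cos^L\vartheta\leq5/L$. Doing this in each coordinate, we can apply any diagonal sign matrix to a vector of norm at most 1 with error at most $5/L$. This takes $L$ layers, and only the biases depend on the signs.

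Let $H$ be an orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$, let $\Sigma_k$ be the diagonal matrix of the signs of its $k$th row, and let $v=M^{-1/2}(1,\dots,1)$. Then $H\Sigma_kv$ is the basis vector $e_k$. Consider
\begin{align*}
x\ \longmapsto\ (H\Sigma_kv)\otimes x=e_k\otimes x\ \longmapsto\ f_k(x)e_k\ \longmapsto\ v^\top\Sigma_kH^\top f_k(x)e_k=f_k(x)\,,
\end{align*}
where the middle arrow applies $f_1,\dots,f_M$ to the $M$ blocks. Only the two sign matrices depend on $k$. Replace them by the construction above, with $k=k(y)$. All maps involved are Lipschitz-1 and fix $0$, so the total error is at most $10/L$.
\end{proof}

From now on the condition $y$ plays no role. For an $N\times N$ matrix $K$ define
\begin{align*}
\pn{K}=\inf\Big\{\max_i|a_i|\cdot\max_j|b_j|\ :\ K_{ij}=\langle a_i,b_j\rangle,\ \ a_i,b_j\in[0,\infty)^p,\ \ p\geq1\Big\}\,,
\end{align*}
which is infinite if $K$ has a negative entry. Products of $N\times N$ matrices are always taken \emph{entrywise}. We write $1$ for the matrix of ones, and $J$ for the matrix with zeros on the diagonal and ones elsewhere.

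\begin{lemma}
\label{lem:calculus}
\begin{enumerate}
\item[(i)] We have $\pn{K+K'}\leq\pn{K}+\pn{K'}$ and $\pn{KK'}\leq\pn{K}\pn{K'}$. The value of $\pn{K}$ does not change if nonnegative square-integrable functions are admitted as factors.
\item[(ii)] If $K$ has entries in $[0,1]$ and at most $n$ distinct rows, then $\pn{K}\leq\sqrt n$.
\item[(iii)] If $M$ is a Gram matrix of unit vectors, then $\pn{1-M}\leq5$. In particular $\pn{J}\leq5$.
\item[(iv)] If $K_{ij}=\langle a_i,b_j\rangle$, where $a_i$, $b_j$ and a further vector or function $a_0$ are nonnegative, then
\begin{align*}
\pn{K}^2\leq\max_ie^{|a_i-a_0|^2}\cdot\max_j\left(|b_j|^2+\langle a_0,b_j\rangle^2\right)\,.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For sums, rescale so that $\max|a_i|=\max|b_j|$ and concatenate the factors. For products, take tensor products. The Gram matrix of finitely many nonnegative functions, divided by its trace, is a barycenter of the compact set $\{ww^\top:w\geq0,|w|=1\}$. By Carath\'eodory's theorem it is a finite convex combination of such matrices, and hence a Gram matrix of nonnegative vectors.

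(ii) Let $a_i\in\RR^n$ be the basis vector that indicates the type of row $i$, and let $b_j$ list the corresponding $n$ entries of column $j$.

(iii) Let $\xi$ be a centered Gaussian vector with covariance $M$. Then
\begin{align*}
1-M_{ij}=\EE\left[(\xi_i-\xi_j)_+^2\right]=\EE\int_\RR 2(\xi_i-s)_+e^{s/2}\cdot1_{\{\xi_j<s\}}e^{-s/2}\dd s\,.
\end{align*}
The two factors have squared norms $8\EE[e^{\xi_i}]=8\sqrt e$ and $\EE[e^{-\xi_j}]=\sqrt e$, and $\sqrt{8e}<5$.

(iv) By the argument for (i) we may work with vectors, and by continuity we may assume that all entries $a_{0k}$ are positive. Let $n_k$ be independent Poisson variables with means $a_{0k}^2$, and put
\begin{align*}
\tilde a_i=\prod_k(a_{ik}/a_{0k})^{n_k}e^{a_{0k}^2-a_{0k}a_{ik}}\,,\qquad\tilde b_j=\sum_kn_kb_{jk}/a_{0k}\,.
\end{align*}
The variable $\tilde a_i$ is the density of the law under which the $n_k$ are Poisson with means $a_{0k}a_{ik}$. Hence $\EE[\tilde a_i\tilde b_j]=K_{ij}$. Moreover $\EE[\tilde a_i^2]=e^{|a_i-a_0|^2}$ and $\EE[\tilde b_j^2]=|b_j|^2+\langle a_0,b_j\rangle^2$.
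\end{proof}

The next lemma is the source of the function $\varrho$ in \eqref{eq:law}. If two points are at distance at least $r$, then a fraction of order $t/d$ of $r^2$ can be subtracted from their squared distance at a cost of $C^t$ in the norm.

\begin{lemma}
\label{lem:far}
There is an absolute constant $c_0\in(0,1)$ with the following property. For $x_1,\dots,x_N\in B$, $r\in[0,2]$ and $t\in\{1,\dots,d\}$ there is a matrix $R$ with $\pn{R}\leq C^td$ and
\begin{align*}
R_{ij}=|x_i-x_j|^2-c_0r^2t/d\qquad\text{whenever }|x_i-x_j|\geq r\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $n=2d$. By Kashin's theorem \cite{kashin} there are an absolute constant $\gamma\in(0,1)$ and a linear isometry $U:\RR^d\to\RR^n$ such that $\sum_k|s_k|\geq2\gamma\sqrt n|s|$ for all $s$ in its range. The coordinates with $|s_k|<\gamma|s|/\sqrt n$ contribute at most $\gamma\sqrt n|s|$ to this sum. By the Cauchy-Schwarz inequality there are thus at least $\gamma^2n$ other coordinates. Put $u_i=Ux_i$ and $h=\gamma r/\sqrt n$, and assume for now that $r>0$.

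Fix a smooth $\varphi\geq0$ supported in $[0,1]$ with $\int\varphi^2=1$, and let $\kappa(s)=\int\varphi(\alpha)\varphi(\alpha+s)\dd\alpha$. The function $\kappa$ is even, equals 1 at $0$ and vanishes for $|s|\geq1$. In particular $c_1=1/\max|\kappa''|\leq1/2$. The matrices
\begin{align*}
(M_k)_{ij}=\kappa\big((u_{ik}-u_{jk})/h\big)\,,\qquad k=1,\dots,n\,,
\end{align*}
and all their products are Gram matrices of nonnegative unit vectors. Each such matrix $M$ satisfies $\pn{M}\leq1$ and $\pn{1-M}\leq5$. Split $\{1,\dots,n\}$ into $t$ blocks $I$ of size at most $2n/t$, and put $M_I=\prod_{k\in I}M_k$ and $\omega=c_1h^2$. We will take $R=R'+\omega R''+\omega R'''$.

First, let $R'_{ij}=\sum_kg(u_{ik}-u_{jk})$ with $g(s)=s^2-\omega(1-\kappa(s/h))$. The function $g$ is even, $g(0)=0$ and $1\leq g''\leq3$. For $s,s'\in[-1,1]$ Taylor's formula gives
\begin{align*}
g(s-s')=\iint_{-1<\alpha<\beta<1}g''(\beta-\alpha)\left(1_{\{s<\alpha\}}1_{\{\beta<s'\}}+1_{\{s'<\alpha\}}1_{\{\beta<s\}}\right)\dd\alpha\dd\beta\,,
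\end{align*}
so that $\pn{R'}\leq12n$.

Second, let $M_{<k}$ be the product of the $M_l$ with $l<k$ in the block of $k$. Telescoping within each block yields
\begin{align*}
R'':=\sum_k(1-M_k)-\sum_I(1-M_I)=\sum_k(1-M_k)(1-M_{<k})\,,
\end{align*}
so that $\pn{R''}\leq25n$.

Third, for a set $A$ of blocks let $\Pi_A=\prod_{I\in A}(1-M_I)\prod_{I\notin A}M_I$. Then $\sum_A\Pi_A=1$ and $\sum_A|A|\Pi_A=\sum_I(1-M_I)$. With $t_*=\gamma^2t/2$ put
\begin{align*}
R'''=\sum_A(|A|-t_*)_+\Pi_A\,,\qquad\text{so that}\qquad\pn{R'''}\leq t\,6^t\,.
\end{align*}
If $|x_i-x_j|\geq r$, then at least $\gamma^2n$ of the numbers $(M_k)_{ij}$ vanish, and hence at least $t_*$ of the numbers $(M_I)_{ij}$ do. Therefore $(\Pi_A)_{ij}=0$ for $|A|<t_*$, and $R'''_{ij}=\sum_I(1-M_I)_{ij}-t_*$. Adding up, we get $R_{ij}=|x_i-x_j|^2-\omega t_*$, which is the claim with $c_0=c_1\gamma^4/4$. For $r=0$ take $R=R'$ with $g(s)=s^2$.
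\end{proof}

We can now state the characterization. For points $u_1,\dots,u_N$ in any Euclidean space write $S[u]$ for the matrix with entries $|u_i-u_j|^2$.

\begin{theorem}
\label{thm:depth}
Let $x_1,\dots,x_N\in B$ and $f_1,\dots,f_N\in\RR^m$, and put $K=S[x]-S[f]$.
\begin{enumerate}
\item[(a)] If a normalized network of depth $L\geq1$, with arbitrary Lipschitz-1 activations in its neurons, maps each $x_i$ to $f_i$, then
\begin{align*}
\pn{K}\leq CL\sqrt{1+\log N}\,.
\end{align*}
\item[(b)] If $\pn{K}<\infty$ and the $x_i$ have mutual distances at least $\eps\in(0,\frac12]$, then there is a normalized ReLU network that maps each $x_i$ to $(1-\eps)f_i$ and has depth
\begin{align*}
L\leq C\,(\pn{K}+d)^2\,d^3\,\eps^{-7}\,.
\end{align*}
\end{enumerate}
\end{theorem}

In (b) we have $N\leq(3/\eps)^d$. So, apart from the factor $1-\eps$, the least depth and $\pn{K}$ are bounded by fixed polynomials in each other and in $d/\eps$.

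\begin{proof}
(a) The matrix $K$ is the sum of the decreases of the squared distances in the $2L+1$ affine maps and activation layers. Let $u_i$ be the images of the $x_i$ before one of these steps. We place the origin at the image of $0$, so that $|u_i|\leq1$. The decrease in this step is
\begin{align}
\label{eq:decrease}
\sum_k\left((u_{ik}-u_{jk})^2-(\sigma_k(u_{ik})-\sigma_k(u_{jk}))^2\right)
\end{align}
for some Lipschitz-1 functions $\sigma_k$. For an affine map this holds with linear $\sigma_k$ in a basis of right singular vectors. With $\omega_k(\alpha,\beta)=2-2\sigma_k'(\alpha)\sigma_k'(\beta)\in[0,4]$, the matrix \eqref{eq:decrease} is the sum of
\begin{align*}
\sum_k\iint_{\alpha<\beta}\omega_k(\alpha,\beta)1_{\{u_{ik}<\alpha\}}1_{\{\beta<u_{jk}\}}\dd\alpha\dd\beta
\end{align*}
and its transpose. Split the integral according to the sign of $\alpha+\beta$. The substitution $(u,\alpha,\beta)\to(-u,-\beta,-\alpha)$ and a transposition bring the negative part into the form of the positive part. It is thus enough to bound
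\begin{align*}
H_{ij}=\sum_k\int_0^{T_k}g_k(\beta,u_{ik})1_{\{\beta<u_{jk}\}}\dd\beta\,,\qquad g_k(\beta,s)=\int_{-\beta}^\beta\omega_k(\alpha,\beta)1_{\{s<\alpha\}}\dd\alpha\,,
\end{align*}
where $T_k=\max_i|u_{ik}|$. Note that $\sum_kT_k^2\leq N$, that $g_k(\beta,0)\leq4\beta$ and that $|g_k(\beta,s)-g_k(\beta,0)|\leq4\min\{|s|,\beta\}$. Let $q=1+\log N$ and define functions of $(k,\beta)$, $0<\beta<T_k$, by
\begin{align*}
a_i=\frac{g_k(\beta,u_{ik})}{\sqrt{q\beta}}\,,\qquad a_0=\frac{g_k(\beta,0)}{\sqrt{q\beta}}\,,\qquad b_j=\sqrt{q\beta}\,1_{\{\beta<u_{jk}\}}\,.
\end{align*}
Then $H_{ij}=\langle a_i,b_j\rangle$, $|b_j|^2\leq q/2$ and $\langle a_0,b_j\rangle\leq2$. The inequality $1+\log s\leq\log N+s/N$ gives
\begin{align*}
|a_i-a_0|^2\leq\frac8q\sum_{k:\,u_{ik}\neq0}u_{ik}^2\Big(1+\log\frac{T_k^2}{u_{ik}^2}\Big)\leq8\,.
\end{align*}
Lemma \ref{lem:calculus}(iv) now shows $\pn{H}\leq C\sqrt q$, which proves (a).

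(b) Write $S'\preceq S$ if $S-S'=S[u]$ for some points $u_i$. The matrices $S[u]$ form a convex cone, since concatenation adds them. If $S[v]\preceq S[u]$, then an affine map of norm at most 1 sends each $u_i$ to $v_i$. Indeed, $(u_i)$ is congruent to some configuration $(v_i,v_i')$, so we can project onto the affine hull of the $u_i$, apply an isometry and drop $v'$. It is therefore enough to keep track of squared distances.

We will move these along a straight line, as in the leapfrog lemma for contractions \cite{bezdek}. The end point of the line contains auxiliary coordinates besides $f$. They are chosen such that whatever amount of them has already been produced allows the next layer to make a proportional step.

\emph{Step 1: the auxiliary coordinates.} Take $R$ from Lemma \ref{lem:far} with $t=1$ and $r=\eps$, and put $\delta=c_0\eps^3/d$. Then
\begin{align*}
K':=(1-\eps)K+\eps RJ=S[x]-(1-\eps)S[f]-\delta J
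\end{align*}
satisfies $\pn{K'}<\Lambda:=\pn{K}+Cd$, and we may assume $\Lambda\geq1$. Write $P[a,b]_{ij}=\langle a_i,b_j\rangle+\langle a_j,b_i\rangle$. As $K'$ is symmetric with zero diagonal, we have $K'=P[a,b]$ for nonnegative vectors with $|a_i|^2+|b_i|^2\leq\Lambda$ and $\langle a_i,b_i\rangle=0$. Add one coordinate to $(a_i,b_i)/\sqrt\Lambda$ to obtain nonnegative unit vectors $w_i$. They satisfy $S[a]+S[b]\preceq\Lambda S[w]$.

Let $\chi_1,\dots,\chi_N$ be independent fair bits, and regard $a_i'=\chi_iw_i$ and $b_i'=(1-\chi_i)w_i$ as nonnegative vectors in a finite-dimensional $L^2$ space. For $i\neq j$ the inner products $\langle a_i',a_j'\rangle$, $\langle b_i',b_j'\rangle$ and $\langle a_i',b_j'\rangle$ all equal $\langle w_i,w_j\rangle/4$. Hence
\begin{align*}
S[a']=S[b']=\tfrac12J+\tfrac14S[w]\,,\qquad P[a',b']=J-S[a']\,.
\end{align*}
Put $\hat a_i=(a_i,\sqrt\delta a_i')$, $\hat b_i=(b_i,\sqrt\delta b_i')$, $F=\delta S[a']$ and $\theta=\delta/(6\Lambda)$. The nonnegative vectors $\hat a_i$ and $\hat b_i$ have disjoint supports, and
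\begin{align*}
P[\hat a,\hat b]=S[x]-(1-\eps)S[f]-F\,,\qquad S[\hat a]+S[\hat b]\preceq\Lambda S[w]+2F\preceq F/\theta\,.
\end{align*}
Consequently
\begin{align}
\label{eq:Z}
Z:=S[x]-P[\hat a,\hat b]-\tfrac\theta2S[\hat b]\ \succeq\ (1-\eps)S[f]+\tfrac12F\,.
\end{align}
The entries of $Z$ are at most 4, so $Z=S[z]$ for points with $z_1=0$ and $|z_i|\leq2$.

\emph{Step 2: the first layer.} Let $\zeta=\eps/(N^2\sqrt d)$. A uniformly random unit vector $e$ satisfies $|\langle e,x_i-x_j\rangle|<\zeta$ with probability at most $\sqrt d\,\zeta/\eps=N^{-2}$ for each $i\neq j$. Fix $e$ for which none of these events occurs. The map
\begin{align*}
x\longmapsto\sum_iz_i\big(1-|\langle e,x-x_i\rangle|/\zeta\big)_+
\end{align*}
sends $x_i$ to $z_i$. Since $(\zeta-|s|)_+=(s+\zeta)_+-2s_++(s-\zeta)_+$, it is a ReLU network of depth one whose weight matrices have norms at most $\sqrt{3N}$ and $2\sqrt{6N}/\zeta$. By homogeneity its multiple by $\zeta/(9N)$ is a normalized network $\Phi_0$. On $B$, the map $x\mapsto(\sqrt{1-\eps}\,x,\sqrt\eps\,\Phi_0(x))$ is then also a normalized network of depth one. With $s_0=\eps\zeta^2/(9N)^2$ it produces the first matrix $S_0$ of the family
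\begin{align*}
S_s=(1-\eps-s)S[x]+(s_0+s)Z\,,\qquad0\leq s\leq1-\eps\,.
\end{align*}

\emph{Step 3: the other layers.} We claim that one layer leads from $S_s$ to $S_{s+\tau}$ whenever $0<\tau\leq\theta^2(s_0+s)/2$ and $s+\tau\leq1-\eps$. Let $v_i=\sqrt{\tau/(2\theta)}\,(\hat a_i-\theta\hat b_i)$. The parallelogram law and \eqref{eq:Z} give
\begin{align*}
S[v]\preceq\frac\tau\theta\big(S[\hat a]+S[\hat b]\big)\preceq\frac{\tau}{\theta^2}F\preceq\frac{2\tau}{\theta^2}Z\preceq S_s\,.
\end{align*}
So an affine map of norm at most 1 brings the current points into the form $(v_i,v_i')$ without changing their distances. By a translation we can make all $v_i'$ nonnegative. The ReLU keeps $v_i'$ and, because the supports are disjoint, turns $v_i$ into $\sqrt{\tau/(2\theta)}\,\hat a_i$. The squared distances decrease by
\begin{align*}
\frac{\tau}{2\theta}\big(S[\hat a-\theta\hat b]-S[\hat a]\big)=\tau\Big(P[\hat a,\hat b]+\frac\theta2S[\hat b]\Big)=\tau\,(S[x]-Z)\,,
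\end{align*}
which proves the claim.

Each layer except the last can thus multiply $s_0+s$ by $1+\theta^2/2$. After at most $C\theta^{-2}\log(2/s_0)$ layers we reach $S_{1-\eps}\succeq(1-\eps)^2S[f]$, and a final affine map yields the points $(1-\eps)f_i$. It remains to note that $\theta^{-2}\leq C\Lambda^2d^2\eps^{-6}$ and that $\log(2/s_0)\leq Cd/\eps$, as $N\leq(3/\eps)^d$.
\end{proof}

Theorem \ref{thm:depth} turns questions about discriminators into questions about matrices. We use both of its directions to determine what is left of \eqref{eq:ideal} at depth $L$. The proof of part (ii) below tests a nonnegative factorization against a signed functional of low degree, an idea known from lower bounds for linear programs \cite{chan}.

\begin{theorem}
\label{thm:law}
There are absolute constants $c,C$ such that, under Assumptions \ref{ass:support} and \ref{ass:network}, the following holds for $L\geq d^C$.
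\begin{enumerate}
\item[(i)] For all $\pi$ and $G$,
\begin{align*}
\Wbar\ \geq\ \sup_{D\in\Dcal_L}\ell(D)\ \geq\ \max\left\{c\,\varrho(L,d)\,\Wbar-L^{-c},\ \ \Wbar-CL^{-1/(d+7)}\right\}\,.
\end{align*}
\item[(ii)] There are $\pi$ and $G$, not depending on $L$, with $\Wbar\geq\frac12$ and
\begin{align*}
\sup_{D\in\Dcal_L}\ell(D)\leq C\varrho(L,d)\,.
\end{align*}
This remains true for arbitrary Lipschitz-1 activations.
\end{enumerate}
In particular, \eqref{eq:law} holds.
\end{theorem}
\begin{proof}
(i) The upper bound follows from Lemma \ref{lem:exchange} and $\Wcal_L\leq\Wcal$. By the same lemma, applied with $\lfloor L/3\rfloor$, it suffices to prove the lower bounds for $\Wcal_L(\mu,\nu)$ and $\Wcal(\mu,\nu)$, where $\mu,\nu$ are distributions on $B$. Let $f$ be an optimal Lipschitz-1 function in the Kantorovich-Rubinstein duality, with $f(0)=0$. Let $\eps\leq\frac12$, and let $x_1,\dots,x_N$ be a maximal subset of $B$ with mutual distances at least $\eps$. Every point of $B$ is within $\eps$ of some $x_i$.

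With $f_i=f(x_i)$, Lemma \ref{lem:calculus}(ii) gives $\pn{S[x]-S[f]}\leq4\sqrt N$. Theorem \ref{thm:depth}(b) yields a network of depth at most $(C/\eps)^{d+7}$ that is within $3\eps$ of $f$ on $B$. Hence $\Wcal_L\geq\Wcal-6\eps$ for $\eps=CL^{-1/(d+7)}$. If this $\eps$ exceeds $\frac12$, the inequality is trivial.

For the other bound, round $f(x_i)$ to the nearest multiple $g_i$ of $\eps$. The $g_i$ take at most $3/\eps$ values, and $|g_i-g_j|\leq2|x_i-x_j|$. Fix $t\in\{1,\dots,d\}$ and put $\lambda^2=c_0t/(4d)$. For two values $p,p'$ let $R^{p,p'}$ be the matrix of Lemma \ref{lem:far} for $r=|p-p'|/2$. Then
\begin{align*}
\big(S[x]-S[\lambda g]\big)_{ij}=\sum_{p,p'}1_{\{g_i=p\}}1_{\{g_j=p'\}}R^{p,p'}_{ij}\,,
\end{align*}
so $\pn{S[x]-S[\lambda g]}\leq C^td\eps^{-2}$. By Theorem \ref{thm:depth}(b) there is a network of depth at most $C_1^t(d/\eps)^{11}$, with an absolute $C_1\geq2$, that maps $x_i$ to $(1-\eps)\lambda g_i$. It is within $3\eps$ of $(1-\eps)\lambda f$ on $B$. Choose
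\begin{align*}
\eps=L^{-1/44}\,,\qquad t=\min\Big\{d,\Big\lfloor\frac{\log L}{2\log C_1}\Big\rfloor\Big\}\,.
\end{align*}
For $L\geq d^C$ with $C$ large we have $\eps\leq1/d$ and $t\geq1$, and the depth is at most $L$. We conclude that $\Wcal_L\geq\frac\lambda2\Wcal-6\eps\geq c\varrho(L,d)\Wcal-L^{-c}$.

(ii) Let $\nu$ be uniform on the cube $Q=\{\pm d^{-1/2}\}^d$, and let $\mu$ be the empirical measure of $n=\lfloor e^{d/8}\rfloor$ points $q_1,\dots,q_n\in Q$, to be chosen below. We set $\pi(x|y)=\nu$ and $\Gcal(y)=\mu$ for all $y$. On $Q$ we have $|x-q_i|\geq1-\langle x,q_i\rangle$, and $\langle x,q_i\rangle$ is sub-Gaussian under $\nu$ with variance proxy $1/d$. Therefore
\begin{align*}
\Wbar=\Wcal(\mu,\nu)\geq\EE_{x\sim\nu}\big[\min_i|x-q_i|\big]\geq1-\sqrt{2\log(n)/d}\geq\tfrac12\,.
\end{align*}
It remains to bound $\Wcal_L(\mu,\nu)$. Since it is at most 2, we may assume that $d$ is large.

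Let $k=\lfloor d/200\rfloor$, and write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the $L^2$ norms. The polynomials of degree at most $k$ on $Q$ have an orthonormal basis of $M\leq(ed/k)^k\leq e^{d/30}$ Walsh functions. Those with $\|p\|_\nu\leq1$ thus satisfy $|p|\leq\sqrt M$, and their Rademacher average on $n$ points is at most $\sqrt{M/n}$. Let $\xi$ be the supremum of $|\int\phi(p)\dd(\mu-\nu)|$ over these $p$ and over the three functions $\phi(s)=s,\ s^2,\ (s_-)^2$. Each $\phi$ vanishes at $0$ and is Lipschitz with constant $2\sqrt M$ on $[-\sqrt M,\sqrt M]$. For independent $q_i\sim\nu$, symmetrization and the contraction inequality \cite[Theorem 4.12]{ledoux} give $\EE[\xi]\leq24M/\sqrt n$. For large $d$ we can therefore fix the $q_i$ such that $\xi\leq e^{-2k}$.

Now let $f$ be a real-valued normalized network of depth at most $L$, with arbitrary Lipschitz-1 activations. We may assume $\int f\dd\nu=0$, so that $|f|\leq2$ on $Q$. By Theorem \ref{thm:depth}(a) there are nonnegative functions $a_l,b_l$ on $Q$ with
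\begin{align}
\label{eq:factor}
|x-x'|^2-(f(x)-f(x'))^2=\sum_la_l(x)b_l(x')\,,\qquad\sum_la_l^2,\ \sum_lb_l^2\leq\Lambda:=CL\sqrt d\,.
\end{align}
Note that $\log(k\Lambda)\leq C\log L$. If $\log(k\Lambda)>k$, then $\varrho(L,d)\geq c$ and there is nothing to prove. Otherwise $\rho=(k\Lambda)^{-1/k}$ satisfies $\xi\leq\rho^{2k}$.

Let $T$ multiply the Walsh functions of degree $j$ by $\rho^j$ if $j\leq k$, and by $0$ if $j>k$. Without the truncation this would be the noise operator, which averages over random sign changes and so preserves nonnegativity. For $b\geq0$ we hence have $\|(Tb)_-\|_\nu\leq\rho^k\|b\|_\nu$, and the definition of $\xi$ gives $\|(Tb)_-\|_\mu\leq2\rho^k\|b\|_\nu$.

Apply $T$ to \eqref{eq:factor} in the variable $x'$, set $x'=x$ and integrate with respect to $\mu$. The term $|x-x'|^2=2-2\langle x,x'\rangle$ becomes $2(1-\rho)$. The right hand side becomes
\begin{align*}
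\sum_l\int a_l\,Tb_l\dd\mu\geq-2\rho^k\sum_l\|a_l\|_\mu\|b_l\|_\nu\geq-2\rho^k\Lambda=-\frac2k\,.
\end{align*}
We obtain
\begin{align*}
\int(f-Tf)^2\dd\mu+\int\big(T(f^2)-(Tf)^2\big)\dd\mu\leq2(1-\rho)+\frac2k\leq\frac{2\log(k\Lambda)+2}{k}\,.
\end{align*}
By the definition of $\xi$, the second integral is at least $\|f\|_\nu^2-\|Tf\|_\nu^2-8\xi\geq-8\xi$, and $|\int Tf\dd\mu|\leq2\xi$. Jensen's inequality now yields
\begin{align*}
\Big|\int f\dd(\mu-\nu)\Big|\leq2\xi+\sqrt{\frac{2\log(k\Lambda)+2}{k}+8\xi}\leq C\sqrt{\frac{\log L}{d}}\,,
\end{align*}
which proves (ii). Finally, \eqref{eq:law} follows because $L^{-c}\leq c\varrho(L,d)/4$ once the exponent in $L\geq d^C$ is large enough.
\end{proof}

In part (ii) the discriminators fail to tell a distribution from a finite sample of it. Such a weakness can be useful, as it lets the loss generalize from few samples \cite{arora}, and one might hope that moderate depth guarantees it for all data. It is known that spectral norms alone give no guarantee that is independent of both width and dimension \cite{vardi}. Our last result shows that at polynomial depth the required number of samples can even be exponential in a power of the dimension. The points come from a product of Reed-Solomon codes, whose minimum distance can be verified line by line.

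\begin{theorem}
\label{thm:memory}
For all large $d$ there are $N\geq2^{\sqrt d+1}$ points in $B$ on which every assignment of the values $\pm\frac14$ is realized by a normalized network of depth at most $Cd^{21}$. If $\nu$ is uniform on these points and $L\geq Cd^{21}$, then $\Wcal_L(\mu,\nu)\geq\frac14$ for every empirical measure $\mu$ of at most $2^{\sqrt d}$ samples from $\nu$.
\end{theorem}
\begin{proof}
Let $j$ be the largest integer with $(64j^2)^{j+1}\leq d$, let $k=16j$, and let $q$ be the power of two in $[32j^2,64j^2)$. The points are indexed by the polynomials $p$ over $\FF_q$ in $j$ variables that have degree less than $k$ in each variable:
\begin{align*}
x_p=q^{-j/2}\big(e_{p(w)}\big)_{w\in\FF_q^j}\in\RR^{q^{j+1}}\subseteq\RR^d\,.
\end{align*}
These are unit vectors. For large $j$ we have $\sqrt d<(8(j+1))^{j+2}\leq k^j$, so their number is $N=q^{k^j}\geq2^{\sqrt d+1}$.

Let $Z_w$ be the matrix with entries $1_{\{p(w)\neq p'(w)\}}$, and let $\bar Z$ be the average of all $Z_w$. Then $S[x]=2\bar Z$, and each $1-Z_w$ is a Gram matrix of nonnegative unit vectors. Put $\beta=1-1/(2j)\leq1-k/q$. On an axis-parallel line $I$ through $w$, two of our polynomials either coincide or agree in fewer than $k$ places. Hence
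\begin{align}
\label{eq:line}
\frac1q\sum_{w'\in I}Z_{w'}-\beta Z_w
\end{align}
has entries in $[0,1]$. It has at most $q^k$ distinct rows, so its norm is at most $q^{k/2}\leq d^8$ by Lemma \ref{lem:calculus}(ii).

Fix $w$, and let $V_l$ be the average of the $Z_{w'}$ over all $w'$ that agree with $w$ outside the first $l$ coordinates. Then $V_0=Z_w$, $V_j=\bar Z$, and $V_l-\beta V_{l-1}$ is an average of matrices of the form \eqref{eq:line}. As $\beta^j\geq\frac12$, the matrix
\begin{align*}
\bar Z-\tfrac12Z_w=\sum_{l=1}^j\beta^{j-l}(V_l-\beta V_{l-1})+(\beta^j-\tfrac12)Z_w
\end{align*}
has norm at most $jd^8+5$. Order $\FF_q^j$ arbitrarily, and let $E_w=Z_w\prod_{w'<w}(1-Z_{w'})$ indicate that $w$ is the first place of disagreement. Then $\pn{E_w}\leq5$, $E_wZ_w=E_w$ and $\sum_wE_w=J$. It follows that
\begin{align*}
S[x]-J=2\sum_wE_w\big(\bar Z-\tfrac12Z_w\big)\,,\qquad\pn{S[x]-J}\leq10q^j(jd^8+5)\leq Cd^9\,.
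\end{align*}
In particular the points have mutual distances at least 1. For any values $f_p=\pm\frac12$, the matrix $J-S[f]$ is the product of $J$ and $(1_{\{f_p=f_{p'}\}})$, so it has norm at most 5. Thus $\pn{S[x]-S[f]}\leq Cd^9$, and Theorem \ref{thm:depth}(b) with $\eps=\frac12$ gives the first claim. For the second, assign $\frac14$ to the sampled points and $-\frac14$ to the others, which carry at least half of the mass of $\nu$.
\end{proof}

These results concern depth alone. The networks we construct are extremely wide, and we make no claim that training finds them. We have not optimized the exponents in Theorem \ref{thm:depth}, and the order of the left hand side of \eqref{eq:law} for depths below $d^C$ remains open.

\end{document}
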